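# On the Identifiability and Dimension of Low-Rank Hadamard Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model in which an $a\times b$ matrix is the entrywise product of $m\ge2$ matrices of ranks $r_1,\dots,r_m$. It underlies Hadamard adapters for neural networks, and it describes products of mixture experts on two discrete variables. Its dimension and the uniqueness of its factors are both governed by the integer
$$\Delta=(a-1)(b-1)-\sum_j(r_j-1)(a+b-r_j-1).$$
For all sizes and ranks, the dimension is $\min\{ab,\,ab-\Delta\}$. This determines the generic Hadamard rank of matrices. The main result is that, whenever $\Delta>0$, almost every product determines its factors up to reordering and rescaling of rows and columns. There are finitely many factorizations when $\Delta=0$, and a continuum when $\Delta<0$. In particular, two rank-$r$ factors of an $N\times N$ matrix are identifiable if and only if $r<N-(N-1)/\sqrt2$.

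## 1 Introduction

Entrywise products of low-rank matrices are used in federated learning (Hyeon-Woo et al., 2022), in the fine-tuning of generative models (Yeh et al., 2024), and in data analysis (Ciaperoni et al., 2024). Their attraction is that ranks multiply while parameter counts add. The same structure appears in probabilistic modeling. A product of experts (Hinton, 2002) multiplies simple distributions, and a mixture of $r$ product distributions on two variables is a table of rank at most $r$. The resulting model is the discrete restricted Boltzmann machine (RBM) with two visible units (Montúfar and Morton, 2015).

Two questions come before any estimation procedure. The first concerns expressivity: how many degrees of freedom does the product retain? The second concerns identifiability: does the product determine its factors? The first question goes back to Friedenberg et al. (2017), who studied how many rank-$r$ factors a generic matrix needs. The second decides whether a fitted factor can be interpreted.

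The available methods reduce both questions to additive tensor decompositions. Matrices are a bad case for this reduction, since their additive decompositions are not even locally unique. The reduction then gives a dimension bound below the parameter count, and it gives no uniqueness. We work instead with log-odds ratios, in which the factors add. Our contributions are the following.

1. We prove that the model has the dimension predicted by counting parameters, for every size, every number of factors and every choice of ranks.
2. We prove that generic factors are globally identifiable whenever the model is not full-dimensional. One spare equation suffices.
3. We prove a converse, and show by an example that the spare equation cannot in general be dropped.
4. We derive the generic Hadamard rank of matrices and the exact identifiability threshold for square two-factor adapters.

### 1.1 Notation

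We write $\circ$ and $\oslash$ for the entrywise product and quotient, and $p\otimes q$ for $pq^{\mathsf T}$. Rows are indexed by $i,l$ and columns by $x,y$. The rows of $P$ and $Q$ are $p_i$ and $q_i$. For a subspace $L\subseteq\mathbb C^b$, the complement $L^\perp$ refers to the bilinear form $\sum_xp_xq_x$, and $[p]$ is the point of $\mathbb P(L)$ spanned by $p$. We put $H=\{\nu\in\mathbb C^b:\sum_x\nu_x=0\}$. The letter $D$ denotes an invertible diagonal matrix.

A point of an irreducible variety is *generic over a field $k$* if it lies on no proper subvariety defined over $k$. When no field is named, $k=\overline{\mathbb Q}$. Lebesgue-almost every real parameter vector is generic. A constructible property defined over $k$ that holds at one generic point holds at all of them.

### 1.2 Related Works

Cueto et al. (2010) described RBMs as Hadamard products of algebraic varieties, and Montúfar and Morton (2017) proved that binary RBMs have the expected dimension. Friedenberg et al. (2017) introduced the generic Hadamard rank of matrices, compared it with the parameter count, and computed small cases. Finiteness of Hadamard ranks was studied by Antolini et al. (2025, 2026).

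The closest dimension result is the lower bound of Antolini et al. (2025), which extends the method of Montúfar and Morton. For matrices, it compares the model with the matrices of rank $1+\sum_j(r_j-1)$. It therefore certifies that two rank-$r$ factors give a full-dimensional model of $N\times N$ matrices only when $r>N/2$. We show that the transition occurs near $0.293N$.

On identifiability, Oneto and Vannieuwenhoven (2023) expand a Hadamard product of tensors into $\prod_jr_j$ rank-one terms and apply a reshaped Kruskal criterion. That criterion requires at least three modes. Gordon et al. (2024) prove local identifiability for products of experts with conditionally i.i.d. binary observables. Bocci et al. (2016) study Hadamard products of fixed linear spaces, which here describe a single row. We know of no earlier result that determines the dimension or the identifiability threshold of the matrix model in general.

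Several of our tools are borrowed.

- The link between likelihood critical points and the logarithmic Gauss map is developed by Huh (2013).
- Lemma 1 rests on a torus version of a principle known for abelian varieties (Weissauer, 2015). In that setting Krämer (2022) studies sums of subvarieties through the monodromy of Gauss maps.
- The critical equations in Proposition 1 are of the kind used by Draisma and Rodriguez (2014).
- Sending one row of the data to zero, and sorting the solutions into regular and singular ones, is the soft limit of Cachazo et al. (2020) and Agostini et al. (2023).
- One case of Theorem 2 uses the standard observation that an additional generic measurement separates finitely many candidates (see Breiding et al., 2023).

**Outline.** Section 2 sets up the model and its critical points. Section 3 states the results and their converse. Section 4 works out examples, and Section 5 concludes. All proofs are in Appendix A.

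## 2 Preliminaries

We first define the model. We then remove its scaling symmetry and introduce the critical points on which the proofs are based.

### 2.1 Hadamard Factorizations

Transposing if necessary, assume $a\ge b$. Fix $m\ge2$ and ranks $2\le r_j\le b$. The model consists of the matrices
$$M=(U_1V_1^{\mathsf T})\circ\cdots\circ(U_mV_m^{\mathsf T}),\qquad U_j\in\mathbb R^{a\times r_j},\quad V_j\in\mathbb R^{b\times r_j}.\tag{1}$$

**Definition 1 (Generic Identifiability).** A *factorization* of $M$ is an expression $M=P_1\circ\cdots\circ P_m$ with complex matrices satisfying $\operatorname{rank}P_j\le r_j$. Two factorizations are *equivalent* if, after reordering, corresponding factors differ by rescaling rows and columns. The model is **generically identifiable** if, for generic parameters in (1), all factorizations of $M$ are equivalent.

The competing factorization is arbitrary. It need not be generic or real. Put
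$$d(r)=(r-1)(a+b-r-1),\qquad s=\sum_j(r_j-1),\qquad \Delta=(a-1)(b-1)-\sum_jd(r_j).$$
The function $d$ is strictly increasing on $\{1,\dots,b\}$. Expanding gives
$$\Delta=(a-1-s)(b-1-s)-2\sum_{j<j'}(r_j-1)(r_{j'}-1).\tag{2}$$
Since $d(r)\ge(r-1)(a-1)$, we also have $\Delta\le(a-1)(b-1-s)$. Together with (2) and $m\ge2$, this yields
$$\Delta\ge0\ \Longrightarrow\ r_j\le s\le b-2\quad\text{for all }j.\tag{3}$$

### 2.2 Odds-Ratio Tables

A matrix without zero entries is *normalized* if its first row and first column consist of ones. Every matrix $P$ without zero entries has a unique normalized rescaling, namely its table of odds ratios
$$\widehat P_{ix}=\frac{P_{ix}P_{11}}{P_{i1}P_{1x}}.$$
Normalization preserves rank and commutes with $\circ$.

The normalized matrices form an algebraic torus $\mathbb T$ of dimension $(a-1)(b-1)$. Row and column permutations, followed by normalization, act on it by automorphisms. We identify a tangent vector $\dot P$ at $P$ with $\dot P\oslash P$. Every tangent space of $\mathbb T$ then becomes the space $\mathfrak t$ of matrices modulo those of the form $(u_i+v_x)$. Its dual $\mathfrak t^*$ consists of the matrices whose row and column sums vanish.

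Let $X_r\subseteq\mathbb T$ be the set of normalized matrices of rank exactly $r$. It is smooth and irreducible, of dimension $r(a+b-r)-(a+b-1)=d(r)$. Let $Z$ be the Zariski closure of $X_{r_1}\circ\cdots\circ X_{r_m}$ in $\mathbb T$.

### 2.3 Critical Points

For an irreducible variety $W\subseteq\mathbb T$, define the conormal bundle
$$C(W)=\{(w,\mu):\ w\text{ is a smooth point of }W,\ \mu\in\mathfrak t^*,\ \mu\perp T_wW\}.$$
It is smooth and irreducible, of dimension $\dim\mathbb T$. When $(P,\mu)\in C(X_r)$, we call $P$ a *critical point of rank $r$* for $\mu$. Equivalently, $P$ is a stationary point of $\sum\mu_{ix}\log P_{ix}$ on $X_r$.

**Proposition 1.**

1. *A matrix $P\in X_r$ is critical for $\mu$ if and only if $Q=\mu\oslash P$ satisfies $PQ^{\mathsf T}=0$ and $P^{\mathsf T}Q=0$.*
2. *For generic $\mu$, the critical points of rank $r$ are finite in number and conjugate over $\overline{\mathbb Q}(\mu)$.*
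3. *If $(z,\mu)\in C(Z)$ and $z=P_1\circ\cdots\circ P_m$ with $P_j\in X_{r_j}$, then every $P_j$ is critical for $\mu$.*

*Proof.* See Appendix A.1.

A single $\mu$ thus constrains all factorizations of $z$ at once. If $\mu$ can be taken generic, all their factors come from one finite list.

## 3 Identifiability

We first determine the dimension, then prove global uniqueness, and finally describe where uniqueness fails.

### 3.1 Dimension and Local Identifiability

A variety has no generic conormal vector only if it is ruled by parallel straight lines in log-odds coordinates, that is, by translates of one exponential family. Permutation symmetry excludes such a ruling.

**Lemma 1.** *Let $W\subsetneq\mathbb T$ be closed, irreducible, and invariant under row and column permutations. Then the projection $C(W)\to\mathfrak t^*$ is dominant.*

*Proof.* See Appendix A.2.

**Theorem 1.** *The set of matrices (1) has **dimension $\min\{ab,\,ab-\Delta\}$**, over $\mathbb R$ and over $\mathbb C$. If $\Delta\ge0$ and the parameters are generic, then $M$ has finitely many factorizations up to equivalence. In each of them, the normalized factors form a generic point of $\prod_jX_{r_j}$.*

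*Proof.* See Appendix A.3.

Until the model becomes full-dimensional, rescaling is therefore the only continuous ambiguity in the factors.

### 3.2 Global Identifiability

By Proposition 1, a second factorization would give a multiplicative relation among the critical points of a generic $\mu$. We first exclude such relations for a single row, with the row spaces held fixed.

An $r$-dimensional subspace $L\subseteq\mathbb C^b$ is *uniform* if none of its Plücker coordinates $[x_1,\dots,x_r]$ vanishes. Equivalently, its nonzero vectors have at most $r-1$ zero entries. In that case $L^\perp$ is uniform too.

Call a uniform $L$ *separated* if the following holds for every two distinct $x,y\le b-2$. As $S$ ranges over the $(r-2)$-subsets of $\{1,\dots,b-2\}\setminus\{x,y\}$, the cross-ratios
$$\frac{[S,x,b-1]\,[S,y,b]}{[S,x,b]\,[S,y,b-1]}\tag{4}$$
are pairwise distinct. This property is invariant under $L\mapsto DL$. A generic $L$ has it, because distinct maximal minors are non-proportional irreducible polynomials.

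Let $k\subset\mathbb C$ be algebraically closed, and let $\nu\in H$ be generic over $k$. A *$\nu$-pair* $(L,[p])$ consists of

- a separated subspace $L$, defined over $k$, with $2\le\dim L\le b-3$, and
- a vector $p\in L$ without zero entries such that $\nu\oslash p\in L^\perp$.

The pairs $(L,[p])$ and $(DL,[Dp])$ are called *equivalent*.

**Lemma 2.** *Consider two finite lists of $\nu$-pairs, each with $\sum(\dim L-1)\le b-3$. Take the entrywise product of the vectors in each list, and suppose that the quotient of the two products is proportional to a vector over $k(\nu)$. Then every equivalence class occurs equally often in the two lists.*

*Proof.* See Appendix A.5.

In the matrix problem the row spaces move with $\mu$. We freeze them by giving the last row a vanishing weight. Let $\mu^0$ be a generic complex $(a-1)\times b$ matrix with zero row and column sums. Let $k$ be the algebraic closure of $\mathbb Q(\mu^0)$, and let $\nu\in H$ be generic over $k$. Define $\mu(\varepsilon)$ by its rows:
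$$\mu_1=\mu_1^0-\varepsilon\nu,\qquad \mu_i=\mu_i^0\quad(1<i<a),\qquad \mu_a=\varepsilon\nu.\tag{5}$$
With $\varepsilon$ an indeterminate, $\mu(\varepsilon)$ is a generic point of $\mathfrak t^*$. Its critical points are algebraic over $\mathbb C(\varepsilon)$, so we regard their entries as convergent Puiseux series. Let $\ell(P)$ be the vector of leading coefficients of the last row of $P$.

**Lemma 3.** *Let $2\le r\le b-3$. The critical points of rank $r$ for $\mu(\varepsilon)$ can be divided into regular and singular points so that the following hold.*

1. *If $P$ is singular, then $\ell(P)$ is proportional to a vector over $k(\nu)$.*
2. *If $P$ is regular and $L$ is the limit of its row space as $\varepsilon\to0$, then $(L,[\ell(P)])$ is a $\nu$-pair.*
3. *Distinct regular points give inequivalent pairs.*
4. *At least one point is regular.*

*Proof.* See Appendix A.7.

A relation among matrices induces a relation among the leading coefficients of their last rows. Lemma 2 matches the regular terms of that relation, and Lemma 3 lifts the match back to the matrices. Conjugation then covers the remaining factors.

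**Theorem 2.** *If $\Delta>0$, then **the model (1) is generically identifiable**.*

*Proof.* See Appendix A.8.

The theorem places no bound on $\prod_jr_j$, and it allows unequal ranks. It also applies to almost every strictly positive parameter. The experts of a two-variable discrete RBM with $\Delta>0$ are therefore determined up to order and up to factors that depend on a single variable.

### 3.3 Analysis of Non-Identifiability

It remains to ask whether the hypothesis $\Delta>0$ is needed.

**Theorem 3.** *If $\Delta<0$ and the parameters are generic, then $M$ has a $(-\Delta)$-dimensional family of inequivalent real factorizations, so **the model is not identifiable**. Identifiability can also fail when $\Delta=0$: a generic $5\times4$ matrix has exactly $21$ inequivalent complex factorizations with ranks $(2,2)$.*

*Proof.* See Appendix A.9.

On the boundary $\Delta=0$, Theorem 1 gives finiteness. We do not determine the number of factorizations there in general, or how many of them are real.

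## 4 Examples and Discussion

**Generic Hadamard rank.** By Theorem 1, the least number of factors of rank at most $r$ needed for a generic complex $a\times b$ matrix, where $2\le r\le b$, is
$$\left\lceil\frac{(a-1)(b-1)}{(r-1)(a+b-r-1)}\right\rceil.$$
Over $\mathbb R$, this is the least number of factors for which the model has nonempty interior. We do not claim that the real model is then dense.

**Square adapters.** For $a=b=N$ and two factors of rank $r$, we have $\Delta=2(N-r)^2-(N-1)^2$. This is never zero, because $\sqrt2$ is irrational. Theorems 2 and 3 therefore give a complete dichotomy: the factors are generically identifiable if and only if
$$r<N-\frac{N-1}{\sqrt2}.$$
For all larger $r$ the model is full-dimensional.

| $N$ | 5 | 16 | 64 | 768 | 4096 |
|---|---|---|---|---|---|
| Largest identifiable $r$ | 2 | 5 | 19 | 225 | 1200 |

**Comparison with a single factor.** Two rank-$r$ factors store as many numbers as one factor of rank $2r$. When $\Delta\ge0$, the two models have dimensions $2r(a+b-r)-(a+b-1)$ and $2r(a+b-2r)$. The Hadamard model thus has more degrees of freedom exactly when $2r^2>a+b-1$.

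## 5 Conclusions

The parameter count is exact for Hadamard products of low-rank matrices. It gives the dimension for every size and every choice of ranks, and any positive surplus of equations makes generic factors globally unique. These results concern exact matrices. Stability under noise, efficient recovery near the threshold, and the count of real factorizations at $\Delta=0$ are left open.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The tangent space to the rank-$r$ matrices at $P$ consists of the matrices $\dot P=AP+PB$. Moreover $\langle\mu,\dot P\oslash P\rangle=\langle Q,\dot P\rangle$. This gives part 1.

The variety $C(X_r)$ is irreducible and has the same dimension as $\mathfrak t^*$. Its fiber over a generic $\mu$ is therefore empty or a single finite Galois orbit. This gives part 2.

The translate of $X_{r_j}$ by the product of the other factors lies in $Z$ and passes through $z$. Hence $T_{P_j}X_{r_j}\subseteq T_zZ$, which gives part 3. ∎

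### A.2 Proof of Lemma 1

Suppose that the closure $W^*$ of the image has codimension $e\ge1$. By generic smoothness, a dense open subset of $C(W)$ maps submersively onto a smooth dense open subset $O$ of $W^*$. The fibers $F_\mu$ of this map are smooth subvarieties of $\mathbb T$ of dimension $e$.

The form $\sum\mu_{ix}\,d\log w_{ix}$ vanishes on $C(W)$. So does its exterior derivative $\sum d\mu_{ix}\wedge d\log w_{ix}$. Evaluate this two-form on a vector tangent to a fiber and an arbitrary tangent vector. The result is
$$T_wF_\mu\subseteq E_\mu:=(T_\mu W^*)^\perp\qquad\text{for all }w\in F_\mu.$$
Both spaces have dimension $e$, so they are equal.

The invariant vector fields given by $E_\mu$ are thus tangent to $F_\mu$. Hence $\exp(E_\mu)$ stabilizes the closure of each component of $F_\mu$. The stabilizer of such a closure is an algebraic subgroup of dimension at most $e$, so its Lie algebra is exactly $E_\mu$.

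A torus has countably many algebraic subgroups, and $\mu\mapsto E_\mu$ is continuous on the connected set $O$. Therefore $E_\mu$ is a constant space $E\ne0$. Then $E\subseteq T_wW$ on a dense open subset of $W$, and $\exp(E)$ stabilizes $W$.

The Lie algebra of the stabilizer of $W$ is consequently a nonzero $S_a\times S_b$-submodule of $\mathfrak t$. But $\mathfrak t$ is the tensor product of the standard representations of $S_a$ and $S_b$, which is irreducible. The stabilizer is all of $\mathbb T$, contradicting $W\ne\mathbb T$. ∎

### A.3 Proof of Theorem 1

We show that $\dim Z=\min\{\dim\mathbb T,\sum_jd(r_j)\}$. The right side is clearly an upper bound, so we may assume $Z\ne\mathbb T$.

Let $(z,\mu)$ be a generic point of $C(Z)$. Then $z$ is generic in $Z$, and $\mu$ is generic by Lemma 1. By Proposition 1, the fiber of $\prod_jX_{r_j}\to Z$ over $z$ is finite. Hence $\dim Z=\sum_jd(r_j)$.

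Restoring the scalings adds $a+b-1$ to the dimension. The real and complex dimensions agree, since both equal the generic rank of the Jacobian of (1).

Now let $\Delta\ge0$. For generic parameters, the entries of $\widehat M$ generate a field of transcendence degree $\sum_jd(r_j)$. Consider a factorization with ranks $r_j'\le r_j$. Its normalized factors generate an extension of that field, of transcendence degree at most $\sum_jd(r'_j)$. Hence $r'_j=r_j$ for all $j$, and the tuple of normalized factors is generic. It lies in a generic fiber of $\prod_jX_{r_j}\to Z$, which is finite. ∎

### A.4 Two Facts about Uniform Subspaces

Let $L$ be uniform with $0<r=\dim L<b$. Then
$$DL=L\ \Longrightarrow\ D\text{ is scalar}.\tag{6}$$
Indeed, each set of $b-r+1\ge2$ coordinates is the support of a vector in $L$ that is unique up to scale. That vector must be an eigenvector of $D$, so $D$ is constant on the set. More generally, $L$ and $DL$ determine $D$ up to a scalar, through ratios of Plücker coordinates.

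Let $L_1,\dots,L_m$ be uniform, of dimensions at least two, with $\sum_j(\dim L_j-1)<b$. Nonzero vectors $p_j\in L_j$ have too few zeros to cover all coordinates. The *product map*
$$\prod_j\mathbb P(L_j)\to\mathbb P^{b-1},\qquad([p_j])_j\mapsto[p_1\circ\cdots\circ p_m],$$
is therefore a morphism. It is finite, because it pulls $\mathcal O(1)$ back to the ample bundle $\mathcal O(1,\dots,1)$.

**Lemma 4.** *Let $(L_j)$ and $(L'_j)$ be two such tuples. An isomorphism $\prod_j\mathbb P(L_j)\to\prod_j\mathbb P(L'_j)$ that commutes with the product maps is, after reordering, induced by diagonal matrices $D_j$ with $L'_j=D_jL_j$.*

*Proof.* An isomorphism between products of projective spaces consists of a permutation and linear isomorphisms $A_j$. Pull back the $x$th coordinate hyperplane along both product maps, and compare the components that come from the $j$th factor. The linear forms $p\mapsto p_x$ and $p\mapsto(A_jp)_x$ on $L_j$ have the same zeros, so they are proportional. ∎

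We apply this in particular to the product map
$$\pi_L:\mathbb P(L)\times\mathbb P(L^\perp)\to\mathbb P(H).$$
It is finite and surjective, of degree $\delta=\binom{b-2}{r-1}$.

**Lemma 5.** *If $L$ is separated and $2\le r\le b-3$, then $\delta\ge3$ and the monodromy group of $\pi_L$ is the full symmetric group $S_\delta$.*

*Proof.* We have $\delta\ge b-2\ge3$. Let $\nu^0=(0,\dots,0,1,-1)$. In a preimage of $[\nu^0]$, the zeros of $p$ and $q$ cover $\{1,\dots,b-2\}$. By uniformity, $p$ vanishes on exactly $r-1$ of these coordinates and $q$ on the others. Each $(r-1)$-subset gives one preimage. There are thus $\delta$ preimages, and $\pi_L$ is unramified over $[\nu^0]$.

Fix distinct $x,y\le b-2$, and put $K=\{1,\dots,b-2\}\setminus\{x,y\}$. Let $\Pi\subset\mathbb P(H)$ be the plane on which the coordinates in $K$ vanish. Its preimage is the union of the surfaces
$$\Sigma_S=\{([p],[q]):\ p|_S=0,\ q|_{K\setminus S}=0\},\qquad S\subseteq K,\quad r-3\le|S|\le r-1.$$
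If $|S|\ne r-2$, then $\Sigma_S$ is a plane that maps isomorphically to $\Pi$. If $|S|=r-2$, then $\Sigma_S\cong\mathbb P^1\times\mathbb P^1$ is a double cover of $\Pi$. Its two points over $[\nu^0]$ are indexed by $S\cup\{x\}$ and $S\cup\{y\}$.

Consider the second case, and label the coordinates $x,y,b-1,b$ as $1,\dots,4$. After diagonal rescaling, the restriction of $p$ to them is $(t,\,t-1,\,t-\lambda,\,1)$. Here $t$ is a coordinate on the first $\mathbb P^1$, and $\lambda$ is a fixed Möbius transform of (4). The cover is given by
$$\frac{\nu_1}{t}+\frac{\nu_2}{t-1}+\frac{\nu_3}{t-\lambda}=0.$$
Clearing denominators gives a quadratic in $t$ with discriminant
$$\big((1+\lambda)\nu_1+\lambda\nu_2+\nu_3\big)^2-4\lambda\nu_1(\nu_1+\nu_2+\nu_3).$$
This is not a square, since $\Sigma_S$ is irreducible, so it defines the branch conic. The conic meets the line $\nu_1=0$ only where $\lambda\nu_2+\nu_3=0$.

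As $L$ is separated, each of these conics has a component contained in none of the others. A small loop in $\Pi$ around a general point of that component exchanges $S\cup\{x\}$ with $S\cup\{y\}$ and fixes all other sheets. As $x,y,S$ vary, these transpositions connect all $(r-1)$-subsets. They therefore generate $S_\delta$. ∎

### A.5 Proof of Lemma 2

Let $\Gamma$ be the absolute Galois group of $k(\nu)$. Take the multiplicative group of vectors with nonzero entries in $\overline{k(\nu)}$. Divide it by the scalar vectors and by the vectors over $k$, and tensor with $\mathbb Q$. Write $\langle p\rangle$ for the class of $p$, with additive notation. All $\Gamma$-orbits are finite, so this $\Gamma$-module is semisimple. The hypothesis says that
$$\sum_{\text{first list}}\langle p\rangle-\sum_{\text{second list}}\langle p\rangle\quad\text{is }\Gamma\text{-invariant}.\tag{7}$$

Fix a subspace $L$ occurring in either list, of dimension $r$. Put $\Omega=\pi_L^{-1}([\nu])$, and index its points by their first components $p$. Galois and monodromy groups agree (Harris, 1979), so $\Gamma$ acts on $\Omega$ as $S_\delta$ by Lemma 5. Thus $\mathbb Q^\Omega$ is the sum of the trivial module and a nontrivial irreducible module $\sigma_L$. Let $\rho$ denote projection onto the $\sigma_L$-isotypic component.

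*Relations within $\Omega$.* We claim that $\sum_{p\in\Omega}c_p\,\rho\langle p\rangle=0$ only if all $c_p$ are equal. Otherwise, irreducibility of $\sigma_L$ gives $\langle p\rangle=\langle\tilde p\rangle$ for all $p,\tilde p\in\Omega$. Since $k$ is algebraically closed, this means $[\tilde p]=[Dp]$ with $D$ over $k$. The point $[p]$ is generic in $\mathbb P(L)$ over $k$, so $DL=L$. By (6), $[\tilde p]=[p]$, which is impossible for all pairs because $\delta\ge3$.

*Contributions of other subspaces.* Let $(L',[p'])$ be a listed pair with $\rho\langle p'\rangle\ne0$. Then $\sigma_{L'}\cong\sigma_L$, so the two permutation actions have the same kernel and the same character. In particular, the same elements of $\Gamma$ act as transpositions in both. An automorphism of $S_\delta$ that preserves transpositions is inner, so the two $\Gamma$-sets are isomorphic.

The covers $\pi_L$ and $\pi_{L'}$ therefore have isomorphic function fields over $\mathbb P(H)$. Being finite and normal, they are isomorphic covers. By Lemma 4, $L'=DL$ or $L'=DL^\perp$, with $D$ over $k$.

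Call the pair *direct* in the first case, and *dual* if only the second case holds.

- A direct pair has $[p']=[Dp]$ for a unique $p\in\Omega$, and it contributes $\rho\langle p\rangle$.
- A dual pair has $[p']=[D(\nu\oslash p)]$ for a unique $p\in\Omega$. It contributes $-\rho\langle p\rangle$, because $\langle\nu\rangle$ is invariant.

*Counting.* Let $n_p$ be the number of direct pairs attached to $p$ in the first list, minus their number in the second. Define $n_p^*$ in the same way for dual pairs. Applying $\rho$ to (7) shows that $n_p-n_p^*$ is a constant $\kappa$, independent of $p$.

Suppose $\kappa\ne0$. If $r=2$, no dual pair occurs, since it would have dimension $b-2$. One list then has at least $\delta=b-2$ members, which exceeds the bound. If $r\ge3$, every direct or dual pair has dimension at least three. The two lists together contain at most $b-3$ such pairs, whereas at least $\delta\ge b-2$ are needed.

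Hence $n_p=n_p^*$ for all $p$. If this number were nonzero for some $p$, one list would contain both a direct and a dual pair. These two alone contribute $(r-1)+(b-r-1)=b-2$, which again exceeds the bound. So $n_p=0$ for all $p$. Since $L$ was arbitrary, the lemma follows. ∎

### A.6 The System without Its Last Row

Put $n=a-1\ge b-1$, and fix $2\le r\le b-3$. Let $\mathcal M$ be the set of triples $(L,P,Q)$ such that

- $L\subset\mathbb C^b$ is a subspace of dimension $r$,
- $P$ is a normalized $n\times b$ matrix with rows in $L$, and
- $Q$ is an $n\times b$ matrix with rows in $L^\perp$.

On unnormalized triples, the scaling torus of dimension $n+b-1$ acts freely by
$$(L,P,Q)\mapsto\big(\operatorname{diag}(v)L,\ P\circ uv^{\mathsf T},\ Q\oslash uv^{\mathsf T}\big).$$
The set $\mathcal M$ is a slice for this action. It is therefore smooth, of dimension $r(b-r)+(n-1)(b-1)$.

Let $\mathcal C\subset\mathcal M$ be defined by the equation $P^{\mathsf T}Q=0$ in $L\otimes L^\perp$. On $\mathcal C$, the matrix $\gamma(L,P,Q)=P\circ Q$ has zero row and column sums.

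**Lemma 6.** *The set $\gamma^{-1}(\mu^0)\subset\mathcal C$ is finite, and its points are defined over $k$. At each of them $L$ is separated, the equation $P^{\mathsf T}Q=0$ has surjective differential, and $\gamma$ is a local isomorphism. The subspaces of two distinct points are never related by a diagonal matrix.*

*Proof.* In bases of $L$ and $L^\perp$, the matrices $P$ and $Q$ have coordinates $U\in\mathbb C^{n\times r}$ and $U'\in\mathbb C^{n\times(b-r)}$. The equation becomes $U^{\mathsf T}U'=0$. Its solutions with $\operatorname{rank}U=r-e$ form an irreducible set of dimension
$$(r-e)(n+e)+(b-r)(n-r+e)=nb-r(b-r)-e(n-b+e).\tag{8}$$
The corresponding stratum of $\mathcal C$, if nonempty, has dimension $(n-1)(b-1)-e(n-b+e)$. Since $n\ge b-1$, this is at most $(n-1)(b-1)$. Equality holds only for $e=0$, or for $e=1$ with $n=b-1$.

The entries of $\mu^0$ have transcendence degree $(n-1)(b-1)$. Every point over $\mu^0$ is therefore generic in one of these strata and algebraic over $\mathbb Q(\mu^0)$. Its subspace is generic up to scaling, and hence separated.

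When $e=0$, the matrix $U$ has full column rank. In the other stratum, the columns of $U'$ are generic in a space of dimension $n-r+1=b-r$, so $U'$ has full column rank. In both cases $U^{\mathsf T}U'$ has surjective differential. Generic smoothness now shows that $\gamma$ is a local isomorphism.

For the last assertion, suppose that $(L,P,Q)$ and $(L',P',Q')$ are distinct points of the fiber with $L'=DL$. We derive a contradiction in three steps.

*Step 1: two rows can be varied freely.* If $e=0$, deleting any two rows of $U$ leaves rank $r$, because $n-2\ge r$. If $e=1$ and $r\ge3$, deleting any two rows of $U'$ leaves rank $b-r$. If $e=1$ and $r=2$, then $P$ is the all-ones matrix, $Q=\mu^0$, and $L^\perp$ is the row space of $Q$. The fiber contains at most one point of this last kind, so we may assume that $(L,P,Q)$ is of one of the first two kinds.

Drop the normalization and fix $L$. For any $i\ne l$, every small change of $(p_i,q_i,p_l,q_l)$ then extends to a nearby solution of $P^{\mathsf T}Q=0$, by solving linear equations for the other rows.

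*Step 2: a functional equation.* Rescale the second point so that $L'=L$. Then $p'_i\circ q'_i=p_i\circ q_i$ for every $i$. Up to scaling, $(p_i,q_i)$ is generic in $L\times L^\perp$, so $\pi_L$ is unramified over $[p_i\circ q_i]$.

Following the branch through $([p'_i],[q'_i])$ defines a holomorphic function $G_i(p,q)=p'\otimes q'$ near $(p_i,q_i)$, scaled so that $p'\circ q'=p\circ q$. It is homogeneous of degree one in each argument.

The map $\gamma$ is a local isomorphism at both points. Diagonal equivalence of their subspaces is a constructible condition over $\overline{\mathbb Q}$ that holds at the generic value $\mu^0$. It therefore persists along the two local inverses of $\gamma$. Consequently, near $(P,Q)$,
$$\sum_ip_i\otimes q_i=0\quad\Longrightarrow\quad\sum_iG_i(p_i,q_i)=0.$$

*Step 3: solving the equation.* The substitution $(p_i,q_l)\mapsto(p_i+\tau p_l,\ q_l-\tau q_i)$ preserves the sum on the left. Differentiating the sum on the right at $\tau=0$ gives
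$$\partial_pG_i(p_i,q_i)[p_l]=\partial_qG_l(p_l,q_l)[q_i].$$
By Step 1, this holds on an open set of quadruples. The left side is linear in $p_l$ and independent of $q_l$. The right side is linear in $q_i$ and independent of $p_i$. Both sides therefore equal a bilinear function $B(p_l,q_i)$. Euler's identity gives
$$G_i(p,q)=\partial_pG_i(p,q)[p]=B(p,q).$$

Thus $([p'],[q'])$ is a rational function of $([p],[q])$. It is then fixed by every monodromy permutation that fixes $([p],[q])$. By Lemma 5 the two points coincide, since a point stabilizer in $S_\delta$ fixes no other point when $\delta\ge3$.

Hence $[p'_i]=[p_i]$ for all $i$. The two triples differ by a scaling, so their normalizations are equal. This is the desired contradiction. ∎

### A.7 Proof of Lemma 3

Let $P$ be a critical point with row space $L$, and put $Q=\mu(\varepsilon)\oslash P$. By Proposition 1, the rows of $Q$ lie in $L^\perp$ and $\sum_{i\le a}p_i\otimes q_i=0$.

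*The first $n$ rows converge.* Let $w_{ix}\in\mathbb Q$ be the order of $P_{ix}$ in $\varepsilon$. The curve $P(\varepsilon)$ lies in $X_r$, and $\mu(\varepsilon)$ annihilates its velocity. Hence
$$\sum_{i,x}\mu_{ix}(\varepsilon)\,\varepsilon\frac{d}{d\varepsilon}\log P_{ix}(\varepsilon)=0.$$
Letting $\varepsilon\to0$ gives $\sum_{i\le n,\,x}\mu^0_{ix}w_{ix}=0$. The orders vanish in the first row and column, and the remaining $\mu^0_{ix}$ are linearly independent over $\mathbb Q$. Therefore $w_{ix}=0$ for all $i\le n$.

The first $n$ rows of $P$ and $Q$ thus have limits $P^0$ and $Q^0$, with $P^0$ normalized and $P^0\circ Q^0=\mu^0$. Let $L^0$ be the limit of $L$ in the Grassmannian. The limit
$$R=\lim_{\varepsilon\to0}p_a\otimes q_a=-(P^0)^{\mathsf T}Q^0$$
also exists. Call $P$ *regular* if $R=0$, and *singular* otherwise.

*Part 1.* In the singular case $R=p^0\otimes q^0$, with nonzero $p^0\in L^0$ and $q^0\in(L^0)^\perp$. The diagonal of $R$ is $\lim\varepsilon\nu=0$. The supports $I$ and $J$ of $p^0$ and $q^0$ are therefore disjoint.

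We count the tuples $(R,L^0,P^0,Q^0)$ with these properties, for fixed $I$ and $J$.

- The matrix $R$ has $|I|+|J|-1$ parameters.
- The condition $p^0\in L^0\subseteq(q^0)^\perp$ leaves $(r-1)(b-r-1)$ parameters for $L^0$.
- The coordinates of $(P^0,Q^0)$ lie in a fiber of the homogeneous map $(U,U')\mapsto U^{\mathsf T}U'$. By semicontinuity, no fiber has larger dimension than the zero fiber. By (8), that dimension is $nb-r(b-r)$.
- Normalization removes $n+b-1$ parameters.

The total is at most $(n-1)(b-1)+|I|+|J|-b$. The tuple determines $\mu^0$, which has transcendence degree $(n-1)(b-1)$. Hence $I\cup J=\{1,\dots,b\}$, and the tuple is defined over $k$.

Choose $p^0$ and $q^0$ over $k$, and rescale the last row so that $p_a\to p^0$ and $q_a\to q^0$. For $x\in I$, the leading coefficient of $p_{ax}$ is $p^0_x$. For $x\in J$, we have $p_{ax}=\varepsilon\nu_x/q_{ax}$, with leading coefficient $\nu_x/q^0_x$. All these coefficients lie in $k(\nu)$.

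*Part 2.* In the regular case $(L^0,P^0,Q^0)\in\gamma^{-1}(\mu^0)$. By Lemma 6, $L^0$ is separated and defined over $k$. Let $[p^0]$ and $[q^0]$ be the projective limits of $[p_a]$ and $[q_a]$. Uniformity gives $p^0\circ q^0\ne0$, so $[p^0\circ q^0]=[\nu]$. Thus $p^0$ has no zero entry, $[\ell(P)]=[p^0]$, and $(L^0,[p^0])$ is a $\nu$-pair.

*Part 3.* Fix $(L^0,P^0,Q^0)\in\gamma^{-1}(\mu^0)$ and $([p^0],[q^0])\in\pi_{L^0}^{-1}([\nu])$. Since $\nu$ is generic over $k$, this preimage is unramified. It therefore extends uniquely and holomorphically to subspaces $L$ near $L^0$. Write $\Phi(L)=p\otimes q$ for the extension, scaled so that $p\circ q=\nu$.

For small $\varepsilon$, consider a critical point with these limits. Its row space and the first $n$ rows of its two matrices solve the system
$$P^{\mathsf T}Q+\varepsilon\Phi(L)=0,\qquad P_{ix}Q_{ix}=\mu^0_{ix}\quad(2\le i\le n,\ 2\le x\le b)\tag{9}$$
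on $\mathcal M$. The system has $\dim\mathcal M$ equations. By Lemma 6, its Jacobian at $(L^0,P^0,Q^0)$ is invertible when $\varepsilon=0$. The implicit function theorem gives exactly one nearby solution, and $\Phi(L)$ then determines the last row.

Now suppose that two regular points give equivalent pairs. By Lemma 6 they have the same limiting triple. By (6) they have the same $[p^0]$, and hence the same $[q^0]=[\nu\oslash p^0]$. They solve the same system (9), so they are equal.

*Part 4.* Apply Lemma 1 to the closure of the normalized $n\times b$ matrices of rank $r$. This closure is a proper subvariety, since $r<\min\{n,b\}$. We obtain a point of $\gamma^{-1}(\mu^0)$ with $\operatorname{rank}P^0=r$.

Choose any preimage of $[\nu]$ under $\pi_{L^0}$, solve (9), and append the last rows $p$ and $\varepsilon q$. The entrywise product of the enlarged matrices has zero row and column sums. It agrees with (5) outside the first row and column, so it equals $\mu(\varepsilon)$. The enlarged $P$ has rank $r$. After normalization, it is a regular critical point by Proposition 1. ∎

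### A.8 Proof of Theorem 2

By Theorem 1, it suffices to consider factorizations with ranks exactly $r_j$. By (3), there are two cases.

**Case $s\le b-3$.** Then $2\le r_j\le b-3$ for all $j$. Put $\mathbb F=\overline{\mathbb Q}(\mu(\varepsilon))$. Since $\Delta>0$, we have $Z\ne\mathbb T$. Lemma 1 provides a point $z$ over $\overline{\mathbb F}$ with $(z,\mu(\varepsilon))\in C(Z)$. This point of $C(Z)$ is generic, so $z$ is generic in $Z$.

Suppose that
$$z=P_1\circ\cdots\circ P_m=P'_1\circ\cdots\circ P'_m,\qquad P_j,P'_j\in X_{r_j}.$$
By Proposition 1, all $2m$ factors are critical for $\mu(\varepsilon)$ and are defined over $\overline{\mathbb F}$.

Fix $j$. By Proposition 1(2) and Lemma 3(4), some automorphism of $\overline{\mathbb F}$ over $\mathbb F$ sends $P_j$ to a regular point. Apply it to the whole identity. Equalities between factors are unaffected, so we may assume that $P_j$ is regular.

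Taking leading coefficients in the last row gives
$$\ell(P_1)\circ\cdots\circ\ell(P_m)=\ell(P'_1)\circ\cdots\circ\ell(P'_m).$$
By Lemma 3(1), the singular factors contribute vectors proportional to vectors over $k(\nu)$. By Lemma 3(2), the regular factors give two lists of $\nu$-pairs, and these satisfy the hypotheses of Lemma 2. The class attached to $P_j$ therefore occurs equally often on the two sides. By Lemma 3(3), so does the matrix $P_j$ itself.

This holds for every $j$, so the two factorizations agree up to order.

**Case $s=b-2$.** Take generic parameters, and let $L_j$ be the row space of $P_j=U_jV_j^{\mathsf T}$. Let $f$ be the product map of $(L_j)$. Since $f$ is finite, its image $Y$ is a hypersurface in $\mathbb P^{b-1}$.

We first show that $f$ is birational onto $Y$. The degree of $\mathcal O(1,\dots,1)$ gives
$$\deg f\cdot\deg Y=\frac{s!}{\prod_j(r_j-1)!}.\tag{10}$$
Consider the line $y_1=\dots=y_{b-2}=0$. Its preimage has one point for each ordered partition $(S_1,\dots,S_m)$ of $\{1,\dots,b-2\}$ with $|S_j|=r_j-1$. The image of that point satisfies
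$$\frac{y_{b-1}}{y_b}=\prod_j\frac{[S_j,b-1]_{L_j}}{[S_j,b]_{L_j}}.$$
By irreducibility of the minors, these ratios are distinct for distinct partitions. So $\deg Y$ is at least the right side of (10), and $\deg f=1$. Thus $f$ is the normalization of $Y$.

Let $(P'_j)$ be another factorization of $M$, with row spaces $L'_j$. By Theorem 1 these are generic up to diagonal scalings. Their product map $f'$ is therefore the normalization of a hypersurface $Y'$.

By (2), we have $a\ge b+2$, and deleting the last row lowers $\Delta$ by one. Theorem 1 shows that the truncated matrix has finitely many factorizations up to equivalence, all with ranks exactly $r_j$. The truncation of $(P'_j)$ is one of them. Its equivalence class determines $Y'$, because the column scalings in an equivalence multiply to a constant vector.

Let $k'$ be the algebraic closure of the field generated by all parameters except the last rows of the $U_j$. By the finiteness just shown, $Y'$ is defined over $k'$. The last row of $M$ lies on $Y'$, and it is a generic point of $Y$ over $k'$. Hence $Y\subseteq Y'$, and so $Y=Y'$.

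By uniqueness of normalization and Lemma 4, after reordering there are diagonal matrices with $L'_j=D_jL_j$ that identify $f$ with $f'$. Each row of $M$ is a generic point of $Y$ over the field of definition of $(L_j)$, so it has exactly one preimage under $f$. Every row of $P'_j$ is therefore proportional to $D_j$ times the corresponding row of $P_j$. The two factorizations are equivalent. ∎

### A.9 Proof of Theorem 3

Let $\Delta<0$. By Theorem 1, the map $\prod_jX_{r_j}\to\mathbb T$ is a submersion at a generic real point. Its real fiber through that point is locally a manifold of dimension $-\Delta$. Distinct normalized tuples can be equivalent only through reordering. A sufficiently small piece of the fiber therefore consists of inequivalent factorizations.

Now take $(a,b)=(5,4)$ and ranks $(2,2)$, so that $\Delta=0$. In a factorization of a generic $M$, the row spaces are generic up to scaling. Their product map embeds $\mathbb P^1\times\mathbb P^1$ as a smooth quadric in $\mathbb P^3$. This quadric contains the five rows of $M$. It meets each coordinate plane in two lines, so it is tangent to all four coordinate planes.

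Conversely, take any smooth quadric with these properties and identify it with $\mathbb P^1\times\mathbb P^1$. Each coordinate restricts to a product of two linear forms, one on each factor. Evaluating these forms at the five rows gives a factorization of $M$. By Lemma 4, the quadrics correspond bijectively to equivalence classes of factorizations.

Four general planes can be taken to be the coordinate planes. The number of smooth quadrics through five general points and tangent to four general planes is $21$ (Schubert, 1879). ∎
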